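# Look Before You Lease: A Randomized 7/3-Approximation for Rooted Stochastic Steiner Tree with Explicit Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network planner can buy links today, or wait until the demand is known and pay the prices that prevail then. We study the rooted two-stage stochastic Steiner tree problem, with an explicit list of scenarios, each having its own inflation factor. Gupta, Ravi and Sinha gave the first constant-factor approximation for this model. The best ratio we know of from earlier work is 3.288, obtained by combining boosted sampling with the latest Steiner tree algorithm. We give a randomized polynomial-time algorithm whose expected cost is at most 7/3 times the optimum. It samples scenarios at about half the usual rate, and then improves both stages together by a greedy procedure. The main new tool is a dynamic program that finds a profitable first-stage tree even when the profit is spread thinly over many distance scales.

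## 1. Introduction

A link bought in advance serves every demand that may later arise, while a link bought afterwards serves only the demand that did arise. Two-stage stochastic optimization asks how to divide purchases between these two moments. For Steiner trees, Gupta, Ravi and Sinha [10] showed that the best division can be approximated within a constant factor, even when future prices are correlated with future demand. In this paper we bring the constant down to 7/3.

### 1.1. Stochastic Steiner Trees

The input is an undirected graph $G=(V,E)$ with nonnegative edge costs $c$, a root $r$, and a list of $m$ scenarios. Scenario $k$ has a probability $p_k$, a terminal set $S_k$ and an inflation factor $\sigma_k\ge 0$. A solution consists of first-stage edges $E^0$ and recourse edges $E^1,\dots,E^m$ such that $E^0\cup E^k$ connects $S_k$ to $r$ for every $k$. Call $w_k=p_k\sigma_k$ the *weight* of scenario $k$. The cost of the solution is

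$$c(E^0)+\sum_{k=1}^m w_k\,c(E^k),$$

and $OPT$ denotes the minimum cost.

**Theorem 1** *There is a randomized polynomial-time algorithm for the rooted two-stage Stochastic Steiner Tree problem, with explicitly listed scenarios and scenario-dependent inflation factors, that always returns a feasible solution and has expected cost at most $\frac73\,OPT$.*

### 1.2. Our Techniques

We start from a boosted-sampling solution built from minimum spanning trees. We then repeatedly buy edges whose price is small compared with the spanning tree cost that they remove. Two difficulties must be overcome.

1. A first-stage path may be worth buying only because it helps many scenarios a little, each at a different distance scale. Enumerating components of constant size, as Steiner tree algorithms do, need not find such a path. We process the scales from fine to coarse, and record the gains at each scale as discounted edges for the next. Two discounted edges might count the same gain. When this happens they pass close to each other, so one of them can be cut short at no loss.

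2. The gains are attached to the clusters of Kruskal's algorithm, whose diameters can be arbitrarily large, whereas the argument above needs gains to be local. We show that little is lost by crediting a cluster only to connections made near one representative terminal.

### 1.3. Scope of the Model

Our algorithm reads the whole list of scenarios, and all scenarios share the root. The guarantee concerns the total cost, so it does not give the per-scenario budgets of [10]. The running time is a polynomial of very large degree.

## 2. Related Work

**Approximation algorithms for stochastic Steiner trees:** Gupta, Ravi and Sinha [10] round a linear program and obtain a large constant. The boosted sampling algorithm of Gupta, Pál, Ravi and Sinha [8], extended to correlated inflation in [9], has ratio $2+\rho_{ST}$, where $\rho_{ST}$ is the ratio available for Steiner tree. This was originally 3.55, and it becomes 3.288 with the recent algorithm of Li, Zeng, Zhang and Zhang [13]. Our first step is boosted sampling at a lower rate.

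When every scenario has one terminal, the problem is single-sink rent-or-buy. For that case the core detouring analysis of Eisenbrand, Grandoni, Rothvoß and Schäfer [5] gives 2.92, a bound that decreases somewhat with later values of $\rho_{ST}$.

**Deterministic network design:** Our greedy procedure follows Zelikovsky's relative greedy method [15] and the greedy augmentation used for facility location [4, 7]. Buying only part of a Steiner component is the loss-contraction idea of Robins and Zelikovsky [14], which builds on [11]. We choose that part using the random child selection of Byrka, Grandoni, Rothvoß and Sanità [3].

Li et al. [13] split the distance scales into shifted bands. Within a band they cut a tree into pieces large enough that joining the pieces is cheap. We use both devices. Their bands can be solved independently, whereas ours cannot, because one first-stage edge earns gains in many bands. The count in Lemma 2 uses moats as in [1, 6], and a similar weighted count appears in [13].

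We also need the following theorem of Borchers and Du [2]. Let $\mathrm{st}(X)$ denote the minimum cost of a Steiner tree on $X$, and let $1/\varepsilon$ be an integer. *Every terminal set $X$ has a family of subsets $X_i$, each of size at most $2^{1/\varepsilon}$, that forms a connected hypergraph on $X$ and satisfies $\sum_i \mathrm{st}(X_i)\le(1+\varepsilon)\,\mathrm{st}(X)$.*

## 3. Stochastic Steiner tree

This section describes the algorithm and proves Theorem 1, assuming a search routine that is supplied in Sections 4 and 5. We make the following assumptions without loss of generality.

- The graph is complete, its costs form a metric $d$, and $r\in S_k$ for all $k$.
- Every weight lies in $(0,1]$. Scenarios of weight zero are served for free. A weight above 1 can be lowered to 1, since the recourse edges of that scenario can be moved to the first stage.

Fix a small constant $\varepsilon\le10^{-5}$ with $1/\varepsilon$ an integer. The constants hidden in $O(\varepsilon)$ are absolute. Let $n$ be the bit length of the input. We assume that $n$ is large in terms of $\varepsilon$, since smaller instances can be solved by enumeration. Irrational parameters and probabilities may be rounded to polynomially many bits, with an error absorbed in the $O(\varepsilon)$ terms.

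Let $\mathrm{st}(X\mid Y)$ be the minimum cost of an edge set joining every vertex of $X$ to $Y$. Let $\mathrm{mst}(X\mid Y)$ be the same minimum when only vertices of $X\cup Y$ may be used. The *$\tau$-clusters* of $X$ are the components of the graph on $X$ formed by the edges of cost at most $\tau$. Kruskal's algorithm shows that

$$\mathrm{mst}(X\mid Y)=\int_0^\infty \#\{\tau\text{-clusters } C \text{ of } X:\ d(C,Y)>\tau\}\,d\tau. \tag{1}$$

Fix an optimal solution with first stage $F^*$. Let $T_k$ be a minimal tree spanning $S_k$ in this solution, rooted at $r$. We regard the recourse edges of different scenarios as distinct parallel edges. For $f\in F^*$, put

$$\mu(f)=\sum_{k:\,f\in T_k}w_k .$$

Then $\mu(f)\ge1$, since otherwise deferring $f$ would be cheaper. For a recourse edge $f$ of $T_k$, let $\nu(f)$ be the largest value of $\mu$ on a first-stage edge below $f$ in $T_k$, or $0$ if there is none.

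### 3.1. Sampling

Let each scenario $k$ arrive according to an independent Poisson process of rate $w_k$. Let $R$ consist of $r$ and the terminals of all scenarios that arrive in $[0,\alpha]$. The starting solution has cost

$$U=\mathrm{mst}(R\mid r)+\sum_{k=1}^m w_k\,\mathrm{mst}(S_k\mid R).$$

**Lemma 2** *For $0<\alpha\le1$,*

$$\mathbf E[U]\le\sum_{f\in F^*}c_f\Big(1+\frac1\alpha\Big)\Big(1+(\alpha\mu(f)-1)e^{-\alpha\mu(f)}\Big)+\sum_{k=1}^m\sum_{f\in T_k\setminus F^*}w_kc_f\,(1+\alpha)\big(1+e^{-\alpha\nu(f)}\big).$$

**Proof:** Let $\mathcal A$ be the multiset of arrivals in $[0,\alpha]$. The Mecke identity [12] states that, for every nonnegative function $h$,

$$\mathbf E\sum_{i\in\mathcal A}h(i,\mathcal A-i)=\sum_k\alpha w_k\,\mathbf E\,h(k,\mathcal A).$$

Write $R_{-i}$ for the set $R$ formed without arrival $i$. By the identity, $U$ has the same expectation as

$$U'=\mathrm{mst}(R\mid r)+\frac1\alpha\sum_{i\in\mathcal A}\mathrm{mst}(S_i\mid R_{-i}).$$

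Let $\Gamma$ be the union of the trees $T_i$ for $i\in\mathcal A$, where each arrival has private copies of its recourse edges. View the edges as line segments. Measuring distances in $\Gamma$ can only increase $U'$, so we use these distances from now on.

Consider the clusters of $R$ that avoid $r$. Give such a cluster multiplicity $1+1/\alpha$ if it meets the terminal set of only one arrival, and multiplicity 1 otherwise. By (1), $U'$ is twice the integral over $s\ge0$ of the total multiplicity of the $2s$-clusters.

The *moat* of a $2s$-cluster is its $s$-neighborhood in $\Gamma$. Divide twice the multiplicity of each cluster equally among the boundary points of its moat. The distance to $R$ has slope $\pm1$ along $\Gamma$, so $U'$ is the integral of these charges over $\Gamma$.

A point $x$ is charged at most $1+1/\alpha$, unless it is the only boundary point of its moat. In that case the charge is at most $2(1+1/\alpha)$, the edge containing $x$ is a bridge of $\Gamma$, and the moat is the whole side of $x$ away from $r$.

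Suppose $x$ lies on $f\in F^*$. The number $Z$ of arrivals using $f$ is Poisson with mean $\alpha\mu(f)$. If $Z=0$, then $x\notin\Gamma$. If $Z\ge2$ and $x$ is the only boundary point, then each of these arrivals has a terminal in the moat. The multiplicity is then 1, and the charge is $2\le1+1/\alpha$. The expected charge is therefore at most $(1+1/\alpha)(\Pr[Z\ge1]+\Pr[Z=1])$, which gives the first sum.

Suppose $x$ lies on a copy of a recourse edge $f$ of $T_k$. If another arrival uses a first-stage edge below $f$, then this copy lies on a cycle of $\Gamma$. By the Mecke identity, the expected charge over all copies of $f$ is at most $\alpha w_k(1+1/\alpha)(1+e^{-\alpha\nu(f)})$ per unit length. This gives the second sum. □

From now on $\alpha=0.513$. We treat the sample as an extra scenario, with $S_0=R$ and $w_0=1$.

We also need the sample to be dense wherever the scenarios are dense. Let $R'$ and $R''$ be defined like $R$, using the first and second halves of $[0,\alpha]$. Call a terminal $v$ *bad* if the scenarios $k\ge1$ having a terminal at distance less than $d(v,R'')$ from $v$ weigh more than $4/\varepsilon$ in total.

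For $v\in S_k$, let $\theta_k(v)$ be the cost of the edge by which Prim's algorithm attaches $v$ when computing $\mathrm{mst}(S_k\mid R')$. For $v\in R'$ this cost is zero. Put

$$\Psi=\sum_{k=1}^m w_k\sum_{v\in S_k\text{ bad}}\theta_k(v).$$

Take the smallest closed ball about $v$ that meets scenarios of total weight more than $4/\varepsilon$. If $v$ is bad, none of these scenarios arrives in the second half. This has probability at most $e^{-2\alpha/\varepsilon}\le\varepsilon$. Since $R'$ and $R''$ are independent, Lemma 2 at rates $\alpha$ and $\alpha/2$ gives

$$\mathbf E[U]=O(OPT),\qquad \mathbf E[\Psi]=O(\varepsilon)\,OPT. \tag{2}$$

### 3.2. Tree solutions

As in [10], we compare our solution with one whose first stage is a tree containing the root. We construct that tree from the same Poisson process as the sample, so that the two costs can be bounded together. Define

$$\beta(\lambda)=\min\Big\{\frac{1+\lambda}2,\ 1+\frac\lambda4\Big\},\qquad \kappa=\int_1^e\frac{\beta(\lambda)}{\lambda^2}\,d\lambda=1+\frac{\ln2}4-\frac1e<0.8055 .$$

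**Lemma 3** *There is a random tree $T^\circ$ containing $r$ such that*

$$\mathbf E\Big[\frac Ue+c(T^\circ)+\kappa\sum_{k=0}^m w_k\,\mathrm{st}(S_k\mid T^\circ)\Big]\le2.333\,OPT .$$

**Proof:** Let $t(\mu)=0.97-0.557e^{-\alpha\mu}$. This function is increasing, and $t(1)>\alpha$. For every $k\ge1$ and every first-stage edge $f\in T_k$, if $k$ arrives by time $t(\mu(f))$, *select* $f$ and the path from $f$ to $r$ in $T_k$. Let $T^\circ$ be a spanning tree of the graph formed by $r$ and the selected edges.

For $k\ge1$, we bound $\mathrm{st}(S_k\mid T^\circ)$ by the unselected edges of $T_k$. We bound $\mathrm{st}(S_0\mid T^\circ)$ by the unselected edges of the sampled trees. Since $t(1)>\alpha$, the latter are all recourse edges with $\nu=0$.

We now add up the contribution of each edge, per unit of its cost in $OPT$. We use Lemma 2, together with $(1+\alpha)/e<0.557$ and $(1+1/\alpha)/e<1.085$.

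*A recourse edge with $\nu=0$* is never selected, and its scenario is sampled with probability at most $\alpha w_k$. It contributes at most $(1+\alpha)(2/e+\kappa)<2.332$.

*A recourse edge with $\nu\ge1$* is selected with probability at most $w_kt(\nu)$. It contributes at most $0.557(1+e^{-\alpha\nu})+t(\nu)+\kappa<2.333$.

*A first-stage edge* contributes 1 to the last two terms if it is selected, and $\kappa\mu$ otherwise. It is unselected with probability at most $e^{-\mu t(\mu)}$. Its total contribution is thus at most $2.085+A_1(\mu)+A_2(\mu)$, where

$$A_1(\mu)=1.085\,(\alpha\mu-1)^+e^{-\alpha\mu},\qquad A_2(\mu)=(0.8055\mu-1)^+e^{-\mu t(\mu)} .$$

The function $A_1$ is nondecreasing up to its maximum at $\mu=2/\alpha$. On an interval where $t\ge t_0$, we bound $A_2$ by $(0.8055\mu-1)^+e^{-\mu t_0}$, which has a single peak at $1/0.8055+1/t_0$. We evaluate this bound at the peak for the first two intervals below, and at the left endpoint for the others.

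| $\mu$ | $[1,2]$ | $[2,2.5]$ | $[2.5,2.8]$ | $[2.8,3]$ | $[3,3.2]$ | $[3.2,\infty)$ |
|---|---|---|---|---|---|---|
| $t_0$ | 0.6365 | 0.7703 | 0.8155 | 0.8375 | 0.8504 | 0.8621 |
| $A_1\le$ | 0.011 | 0.086 | 0.113 | 0.126 | 0.135 | 0.147 |
| $A_2\le$ | 0.212 | 0.148 | 0.132 | 0.121 | 0.111 | 0.100 |

In every column $A_1+A_2\le0.247$, so the contribution is at most $2.332$. □

### 3.3. Greedy algorithm

The algorithm draws $R'$ and $R''$ and is deterministic afterwards. If $U=0$ there is nothing to do.

**(1) Scaling** Scale the costs so that $U=n^4$. Subdivide each edge of cost at most $U$ into at most $U$ edges of cost at most 1, and take the metric closure.

A solution in the new metric converts back at no loss. Expand its edges into paths and take a minimal tree for each scenario. Such a tree uses each original edge entirely or not at all. We then buy each original edge in whichever stage is cheaper for its users.

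**(2) States and potential** A *state* consists of the edges $E^0,\dots,E^m$ bought so far, and a set $Z_k\subseteq E^0\cup E^k$ of *free* edges for each $k\ge0$. All these sets are initially empty. Put $N_k=S_k\cup V(Z_k)$. The *root sets* are $R_0=\{r\}$ and $R_k=N_0$ for $k\ge1$.

Let $\varphi_k$ be $\mathrm{mst}(N_k\mid R_k)$, computed with the edges of $Z_k$ given cost zero. The *potential* is

$$\Phi=\sum_{k=0}^m w_k\varphi_k .$$

Initially $\Phi=U$. Buying the forests that define the $\varphi_k$ completes any state to a feasible solution, at extra cost at most $\Phi$.

**(3) Moves** A move buys edges and enlarges the sets $Z_k$. Its *price* is the weighted cost of the edges it buys, counted in full even if some were bought before. Let $M=8/\varepsilon^2$. For $\lambda\ge1$, a *$\lambda$-move* is a move with three properties.

- (a) It lowers $\Phi$ by at least $\lambda\cdot\text{price}+1$.
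- (b) Afterwards, every vertex of $N_k$ is joined by $Z_k$ to $S_k\cup R_k$.
- (c) It raises $\sum_k w_kc(Z_k)$ by at most $(M+1)\cdot\text{price}$.

The following theorem is proved in Section 5.

**Theorem 4** *There is a polynomial-time routine that takes a state reached by such moves and a number $\lambda\in[1,e]$, and either returns a $\lambda$-move or stops. If it stops, then every tree $T^\circ\ni r$ of the original graph satisfies*

$$\Phi\le\lambda\,c(T^\circ)+\beta(\lambda)\sum_{k=0}^m w_k\,\mathrm{st}(S_k\mid T^\circ)+\Psi+O(\varepsilon)\,U. \tag{3}$$

**(4) Phases** For $j=0,1,\dots,1/\varepsilon$, set $\lambda_j=e^{1-j\varepsilon}$ and make $\lambda_j$-moves until the routine stops. Finally, complete the state to a solution.

**Proof of Theorem 1:** By (a) there are at most $n^4$ moves, so the running time is polynomial. Let $\Phi_j$ be the potential after phase $j$, and let $\Phi_{-1}=U$. Phase $j$ spends at most $(\Phi_{j-1}-\Phi_j)/\lambda_j$. The solution therefore costs at most

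$$\Phi_{1/\varepsilon}+\sum_{j=0}^{1/\varepsilon}\frac{\Phi_{j-1}-\Phi_j}{\lambda_j}=\frac Ue+\sum_{j=0}^{1/\varepsilon-1}\Phi_j\int_{\lambda_{j+1}}^{\lambda_j}\frac{d\lambda}{\lambda^2}.$$

Apply (3) to each $\Phi_j$, with the tree of Lemma 3. On $[\lambda_{j+1},\lambda_j]$ we have $\lambda_j\le e^\varepsilon\lambda$ and $\beta(\lambda_j)\le e^\varepsilon\beta(\lambda)$. Hence the cost is at most

$$\frac Ue+e^\varepsilon\Big(c(T^\circ)+\kappa\sum_{k=0}^m w_k\,\mathrm{st}(S_k\mid T^\circ)\Big)+\Psi+O(\varepsilon)U .$$

By Lemma 3 and (2), its expectation is at most $(2.333+O(\varepsilon))\,OPT$. This is at most $\frac73OPT$ for a sufficiently small constant $\varepsilon$. □

## 4. Finding profitable trees

### 4.1. Problem definition

This section treats an abstract problem in a finite metric $(V,d)$ with root $r$. There are *bands* $b=1,\dots,B$. Band $b$ has a scale $s_b$ and a resolution $\delta_b\le s_b$. We assume that $s_b/\delta_b$ is bounded by a constant, and that

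$$\delta_b\ge\varepsilon^{-5}s_{b-1},\qquad\text{where } s_0=1 .$$

Band $b$ also has a monotone *gain function* $P_b:2^V\to\mathbb R_{\ge0}$ with $P_b(\emptyset)=0$. It can be evaluated in polynomial time on sets of any constant size. We assume that it admits *shares*: for every $Y\subseteq V$ there are numbers $\pi(y)\ge0$, for $y\in Y$, such that

$$\pi(Y)=P_b(Y),\qquad \pi(Y')\le P_b(Y')\ \text{ for all } Y'\subseteq Y .$$

In particular, $P_b$ is subadditive.

A *marked tree* is a tree $T$ together with, for each band $b$, a family of subsets of $V(T)$ called the *marks* of band $b$. Any two marks of band $b$ must be at distance more than $s_b$. The value $\mathrm{val}(T)$ is the sum of $P_b(Y)$ over all bands $b$ and all their marks $Y$. The tree is *profitable* if one of the following holds:

- for some $b$, all marks belong to bands at most $b$, and $\mathrm{val}(T)\ge(1+\varepsilon)c(T)+s_b$;
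- $r\in T$ and $\mathrm{val}(T)\ge(1+\varepsilon)c(T)+1$.

**Theorem 5** *There is a polynomial-time algorithm that either returns a profitable marked tree with marks of constant size, or stops. If it stops, then for every tree $T^\circ\ni r$ whose edges cost at most 1, there are sets $Y_1,\dots,Y_B$ such that every vertex of $T^\circ$ is within distance $\delta_b$ of $Y_b$ for each $b$, and*

$$(1-\varepsilon)^2\sum_bP_b(Y_b)\le(1+2\varepsilon)\,c(T^\circ)+B .$$

### 4.2. Algorithm

Put $\Lambda_b=2s_b/\varepsilon$, $L=8/\varepsilon$ and $z=\lceil100\varepsilon^{-2}\max_b s_b/\delta_b\rceil$. We build multigraphs $G_1\subseteq G_2\subseteq\dots\subseteq G_{B+1}$ on $V$, and write $\mathrm{cost}(\cdot)$ for their edge costs. The graph $G_1$ is complete, with costs $(1+2\varepsilon)d$. Let $\mathrm{mst}_b(Q)$ be the cost of a minimum spanning tree of $Q$ in the shortest-path metric of $G_b$. For $b=1,\dots,B$ we perform three steps.

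**(1) Testing small sets** For every nonempty $Q$ with $|Q|\le z$, check that $P_b(Q)<\mathrm{mst}_b(Q)+s_b$. If $r\in Q$, check also that $P_b(Q)<\mathrm{mst}_b(Q)+1$.

A *block* is such a set $Q$ with $\mathrm{mst}_b(Q)\le3\Lambda_b$. Put $\gamma(Q)=\max\{\Lambda_b,\mathrm{mst}_b(Q)\}$. Once the checks have passed, every block satisfies

$$(1-\varepsilon)P_b(Q)\le(1-\varepsilon)(\gamma(Q)+s_b)\le\gamma(Q)-s_b. \tag{4}$$

**(2) Adding discounted edges** A *chain* between distinct vertices $u$ and $v$ is a sequence of blocks $Q_1,\dots,Q_L$ in which $u\in Q_1$, $v\in Q_L$, and consecutive blocks intersect. Its *middle* blocks are $Q_5,\dots,Q_{L-4}$. Its cost is

$$\sum_{i=1}^L\gamma(Q_i)-(1-\varepsilon)\,P_b(Q_5\cup\dots\cup Q_{L-4}).$$

By (4) and subadditivity, this cost lies between $8\Lambda_b$ and $3L\Lambda_b$. For each pair joined by a chain, add an edge representing its cheapest chain. This gives $G_{b+1}$.

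**(3) Testing the new edges** Check that each new edge $uv$ costs at least $\frac\varepsilon2d(u,v)$.

Since $z$ and $L$ are constants, these steps take polynomial time. The algorithm stops if all checks pass. At the first failed check, it extracts a profitable tree using the next lemma.

### 4.3. Analysis

**Lemma 6** *Given a connected subgraph $H$ of a constructed graph $G_b$, we can find in polynomial time a marked tree $T$ containing $V(H)$, with marks of size at most $Lz$ in bands below $b$, such that*

$$(1+2\varepsilon)\,c(T)-(1-\varepsilon)\,\mathrm{val}(T)\le\mathrm{cost}(H).$$

**Proof:** All costs are positive, so we may replace $H$ by a spanning tree. This settles the case $b=1$.

Now let $H$ be a tree in $G_{b+1}$. We build a connected subgraph $H'$ of $G_b$ containing $V(H)$, together with marks of band $b$ inside $V(H')$, such that

$$\mathrm{cost}(H')-(1-\varepsilon)\sum_{\text{marks }Y}P_b(Y)\le\mathrm{cost}(H). \tag{5}$$

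The lemma then follows by applying induction to $H'$.

Start from one vertex of $H$ and process its edges outwards. Let $uv$ be the next edge, with $v$ already in $H'$. If $uv$ belongs to $G_b$, add it. Otherwise it represents a chain $Q_1,\dots,Q_L$, which we read from $u$ to $v$. To *add a block* $Q$ means to add paths of $G_b$ that connect it at cost at most $\gamma(Q)$.

If every middle block is farther than $s_b$ from the current $H'$, add all the blocks and make the union of the middle blocks a mark. The left side of (5) grows by at most the cost of the chain.

Otherwise, let $Q_i$ be the first middle block within distance $s_b$ of $H'$. Add $Q_1,\dots,Q_i$, and add an edge of $G_1$ of cost at most $2s_b$ from $Q_i$ to the old $H'$. Make $Y=Q_5\cup\dots\cup Q_{i-1}$ a mark, if it is nonempty. Since $\gamma(Q_i)+2s_b\le4\Lambda_b$, the left side of (5) grows by at most

$$\sum_{j<i}\gamma(Q_j)+4\Lambda_b-(1-\varepsilon)P_b(Y).$$

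This is again at most the cost of the chain. Indeed, the last four blocks contribute at least $4\Lambda_b$ to that cost. By (4) and subadditivity, the blocks $Q_i,\dots,Q_{L-4}$ contribute at least the discount they earn.

In both cases $H'$ remains connected and now contains $u$. The new mark is farther than $s_b$ from all earlier marks. □

Suppose a check in step (1) fails at $Q$. Apply Lemma 6 to a subgraph of $G_b$ that connects $Q$ at cost at most $\mathrm{mst}_b(Q)$, and add $Q$ as the only mark of band $b$. The resulting tree has

$$\mathrm{val}(T)\ge(1+2\varepsilon)c(T)-\mathrm{mst}_b(Q)+P_b(Q),$$

so it is profitable.

Suppose a check in step (3) fails at an edge $uv$ of cost $x$. Apply Lemma 6 to that edge. Since $\varepsilon c(T)\ge\varepsilon d(u,v)>2x$, we get $\mathrm{val}(T)\ge(1+\varepsilon)c(T)+x$. As $x\ge8\Lambda_b\ge s_b$, this tree is profitable too.

It remains to consider the case in which all checks pass.

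**Lemma 7** *Suppose all checks pass. Let $H\ni r$ be a tree in $G_b$ whose edges cost at most $\Lambda_b$. Then there are a set $Y$ and a tree $H^+\ni r$ in $G_{b+1}$, whose edges cost at most $3L\Lambda_b$, such that*

$$\mathrm{cost}(H^+)\le\mathrm{cost}(H)-(1-\varepsilon)^2P_b(Y)+1 .$$

*Moreover, every vertex of $H$ is within distance $\delta_b/2$ of $Y$, and within distance $2400\,\varepsilon^{-4}s_b$ of $H^+$.*

**Proof:** Write $\Lambda=\Lambda_b$. By step (3), the length of any edge in the metric $d$ is at most $2/\varepsilon$ times its cost.

*Sketches.* Consider a subtree of $H$ of cost at most $3\Lambda$, with up to two prescribed vertices. Its Euler tour has length at most $12\Lambda/\varepsilon$. We can therefore choose at most $24\Lambda/(\varepsilon\delta_b)+1$ of its vertices so that all the others are within $\delta_b/2$ of them. Add the prescribed vertices, and then the branch vertices of the subtree spanned by the chosen vertices. Call the resulting set $Q$ a *sketch*. It has $|Q|\le z$, and $\mathrm{mst}_b(Q)$ is at most the cost of the subtree.

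If $\mathrm{cost}(H)<\Lambda$, let $Y$ be a sketch of $H$ containing $r$, and let $H^+=\{r\}$. The rooted check in step (1) gives the claim. Assume from now on that $\mathrm{cost}(H)\ge\Lambda$.

*Pieces.* Root $H$ at $r$. We partition its edges into subtrees, called *pieces*, of cost between $\Lambda$ and $3\Lambda$. Repeatedly take a lowest vertex whose subtree costs at least $\Lambda$, and remove some of its branches with total cost in $[\Lambda,2\Lambda)$. Merge the final remainder into the last piece removed.

The parent of a piece is the piece containing the edge above its top vertex, if there is such an edge. Call a piece *heavy* if it has at least $\Theta=24L/\varepsilon$ proper descendants, and *light* otherwise. Let $a$ be the number of heavy pieces with no heavy child. Then there are at least $\Theta a$ light pieces.

The heavy pieces with exactly one heavy child form at most $2a$ vertical paths, and there are at most $2a$ other heavy pieces. For each piece on one of these paths, prescribe its top vertex and the top vertex of its heavy child.

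Take a sketch of every piece, and let $Y$ be the union of the sketches. Each sketch is a block whose $\gamma$-value is at most the cost of its piece. Take shares for $P_b(Y)$, and assign each vertex's share to one piece whose sketch contains it. By (4), the total share $\pi(X)$ of a piece $X$ satisfies

$$(1-\varepsilon)\,\pi(X)\le\mathrm{cost}(X)-s_b. \tag{6}$$

*Runs.* On each vertical path, skip the first $j$ pieces and divide the rest into *runs* of $L$ consecutive pieces, leaving fewer than $L$ over. If $j$ is uniform in $\{0,\dots,L-1\}$, a given piece is among the first or last four of a run with probability at most $8/L=\varepsilon$. Fix $j$ so that these end pieces have total share at most $\varepsilon P_b(Y)$. At most $4La$ heavy pieces belong to no run.

Form $H^+$ by deleting the light pieces and replacing each run by the edge of $G_{b+1}$ between its two ends. This edge costs no more than the chain formed by the sketches of the run. The result is a tree containing $r$.

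Replacing a run saves at least $1-\varepsilon$ times the share of its middle pieces. By (6), deleting a light piece $X$ saves at least $(1-\varepsilon)\pi(X)+s_b$. Also by (6), each heavy piece $X$ outside the runs has $(1-\varepsilon)\pi(X)\le3\Lambda$. The total saving is therefore at least

$$(1-\varepsilon)^2P_b(Y)-4La\cdot3\Lambda+\Theta a\,s_b=(1-\varepsilon)^2P_b(Y).$$

Finally, every vertex of $H$ reaches $H^+$ through at most $\Theta+L$ pieces. This is a distance of at most $6(\Theta+L)\Lambda/\varepsilon\le2400\,\varepsilon^{-4}s_b$. □

**Proof of Theorem 5:** Suppose all checks pass. Start with $H_1=T^\circ$ in $G_1$, and apply Lemma 7 to $H_b$ to obtain $Y_b$ and $H_{b+1}$. This is allowed because $3L\Lambda_b\le\Lambda_{b+1}$.

Since $\delta_b/2+2400\,\varepsilon^{-4}s_b\le\delta_{b+1}/2$, induction shows that every vertex of $T^\circ$ is within $\delta_b/2$ of $H_b$. It is therefore within $\delta_b$ of $Y_b$. Now sum the cost inequalities of Lemma 7 and use $\mathrm{cost}(H_{B+1})\ge0$. □

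## 5. Finding a move

We now prove Theorem 4. Fix a state and a number $\lambda\in[1,e]$, and write $\beta=\beta(\lambda)$. We use the constants

$$q=2^{1/\varepsilon},\qquad K=\frac{3(M+2)}\varepsilon,\qquad g=\frac{8M(K+q/\varepsilon)}{\varepsilon^7},\qquad n_0=\frac{2g^{1/\varepsilon}}{\varepsilon^2}.$$

In this section, the $\tau$-clusters of scenario $k$ are those of $N_k$, with the edges of $Z_k$ given cost zero. A cluster is *live* if its distance to $R_k$ exceeds $\tau$. By property (b), every live cluster contains a terminal of $S_k$.

For $X\subseteq S_k$, let $n_k(X,\tau)$ be the number of live $\tau$-clusters that meet $X$. This number is nonincreasing in $\tau$. The *classes* at level $\tau$ are the live clusters, together with one further class containing all other vertices of $N_k$.

For nonempty $X$, let $\mathrm{drop}_k(X)$ be the decrease in $\varphi_k$ when $X$ is identified to a single vertex. By (1), it is the integral over $\tau$ of one less than the number of classes meeting $X$. Consequently, for every $h\ge0$,

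$$\mathrm{drop}_k(X\cup\{r\})=\int_0^\infty n_k(X,\tau)\,d\tau,\qquad \mathrm{drop}_k(X)\ge\int_0^h n_k(X,\tau)\,d\tau-h. \tag{7}$$

### 5.1. Moves within one scenario

**Lemma 8** *For every vertex set $X$ there are edge sets $D$ and $D'$ such that $D\cup D'$ connects $X$, every vertex of $D$ is joined by $D$ to $X$, every edge of $D'$ has both ends in $X\cup V(D)$, and*

$$\lambda\,c(D)+c(D')\le\beta\,\mathrm{st}(X).$$

*They can be found in polynomial time when $|X|$ is bounded by a constant.*

**Proof:** Take a minimum Steiner tree on $X$. By shortcutting, and by splitting vertices with edges of cost zero, make its leaves correspond to $X$ and give every inner vertex degree three. Root it at a leaf. Let each inner vertex *pick* one of its two child edges, uniformly and independently. The picked edges form paths that descend to leaves.

If $\lambda\le2$, let $D$ be the picked edges and $D'$ the others. Each edge is picked with probability at most $1/2$, so its expected coefficient is at most $(1+\lambda)/2$.

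If $\lambda>2$, also delete the top edge $vv'$ of each maximal picked path, and move the other two edges at $v$ to $v'$. By the triangle inequality, this raises $c(D')$ by at most $2c_{vv'}$. An edge now has coefficient 1 if it is unpicked, $\lambda$ if both it and its parent edge are picked, and 2 otherwise. Its expected coefficient is at most $\frac12+\frac\lambda4+\frac24=1+\frac\lambda4$.

For $X$ of constant size, the tree and the best picks can be found by enumeration. □

To *install* $X$ in scenario $k$ means to buy $D$ for $E^k$ and add it to $Z_k$. For $X\subseteq S_k$, this lowers $\varphi_k$ by at least $\mathrm{drop}_k(X)-c(D')$ and raises no other $\varphi_j$. It is therefore a $\lambda$-move whenever $w_k(\mathrm{drop}_k(X)-\beta\,\mathrm{st}(X))\ge1$.

Our routine first looks for such a move among sets of size at most $qn_0$. We may thus assume that

$$w_k\,\mathrm{drop}_k(X)<\beta w_k\,\mathrm{st}(X)+1\qquad\text{for all } k \text{ and all } X\subseteq S_k \text{ with } 1\le|X|\le qn_0. \tag{8}$$

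### 5.2. Local prizes

An *item* is a triple $(k,C,\tau)$, where $\tau=(1+\varepsilon)^i$ for an integer $i\ge0$ and $C$ is a live $\tau$-cluster of scenario $k$. Its *level* is $\tau$ and its *prize* is $w_k\varepsilon\tau/(1+\varepsilon)$. The total prize of all items is at most $\Phi\le U$.

Let $\Pi_k(X,h)$ be the total prize of the items of scenario $k$ that meet $X$ and have level at most $h$. Since $n_k(X,\tau)$ is nonincreasing and at most $n$,

$$\Pi_k(X,h)\le w_k\int_0^h n_k(X,\tau)\,d\tau,\qquad w_k\int_0^\infty n_k(X,\tau)\,d\tau\le(1+\varepsilon)\,\Pi_k(X,\infty)+n. \tag{9}$$

Each item has a *representative* in $C\cap S_k$. For $k=0$ it is arbitrary. For $k\ge1$ it is the first such terminal in the order of Prim's algorithm for $\mathrm{mst}(S_k\mid R')$.

For $k\ge1$, a terminal $v$ can represent an item only at levels $\tau<\theta_k(v)$. At higher levels, its cluster either contains its Prim parent or is not live. Hence the items with $k\ge1$ and a bad representative have total prize at most $\Psi$.

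A set $X\subseteq S_k$ *claims* the item $(k,C,\tau)$ if $X\cap C$ contains a vertex within distance $K\tau$ of the representative.

**Lemma 9** *For any sets $X_k\subseteq S_k$, the items $(k,C,\tau)$ that meet $X_k$ but are not claimed by it have total prize at most $\varepsilon U$.*

**Proof:** Let $W_k$ be a forest attaining $\varphi_k$, with its edges viewed as segments of their true lengths. Every live cluster is spanned by a subtree of $W_k$. The moves made so far have total price at most $U$, so property (c) gives

$$\sum_kw_k\,c(W_k)\le\Phi+\sum_kw_k\,c(Z_k)\le(M+2)U .$$

Suppose a point $x$ lies in the subtree of a live $\tau$-cluster that meets $X_k$. Let $\Delta_\tau(x)$ be its distance to $X_k$ within that subtree. Where it is defined, $\Delta_\tau(x)$ is nonincreasing in $\tau$.

Take an item that is met but not claimed, and follow the tree path from its representative to the nearest vertex of $X_k\cap C$. On the first half of this path $\Delta_\tau>K\tau/2$, and the integral of $1/\Delta_\tau$ over that half is $\ln2$. Spread the prize of the item over that half, with density $\text{prize}/(\Delta_\tau\ln2)$.

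Now fix a point $x$ of $W_k$ that receives some prize, and let $\tau^*$ be the highest level from which it does. Every level $\tau$ contributing to $x$ has $\Delta_\tau(x)\ge\Delta_{\tau^*}(x)>K\tau^*/2$. At most one item contributes per level, and their prizes sum to at most $w_k\tau^*$. The density at $x$ is thus at most $2w_k/(K\ln2)<3w_k/K$. Integrating over all the forests gives at most $3(M+2)U/K=\varepsilon U$. □

**Bands** Divide $[1,\infty)$ into the intervals $[g^j,g^{j+1})$, for $j\ge0$. Delete the interval with $j=0$. Also delete the intervals in the residue class of $j$ modulo $1/\varepsilon$ whose items have the least total prize. The items with deleted levels have total prize at most $gn^2+\varepsilon U$.

The remaining intervals merge into *bands* $[\ell_b,h_b)$, with $\ell_1\ge g$, $\ell_{b+1}=gh_b$ and $h_b/\ell_b\le g^{1/\varepsilon}$. All distances are at most $2^{O(n)}$, so only the first $B=O(n)$ bands can contain items. Put

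$$\rho_b=(K+q/\varepsilon)\,h_b,\qquad s_b=8M\rho_b,\qquad\delta_b=\varepsilon^2\ell_b .$$

These numbers satisfy the assumptions of Section 4.1. An item is *usable* if its level lies in a band and either $k=0$ or its representative is not bad.

**Gain functions** A *spur* is a triple $(k,X,y)$, where $X\subseteq S_k$ has between 1 and $q$ terminals, and $y$ is any vertex, called the *base*. Its *length* is $\mathrm{st}(X\cup\{y\})$, and its *weighted length* is $w_k$ times its length. It claims the items of scenario $k$ that $X$ claims.

A *system* for band $b$ on a set $Y$ is a collection of spurs of length at most $\rho_b$ with bases in $Y$, having at most $n_0$ spurs for each base and scenario. Define

$$P_b(Y)=\frac1\lambda\,\max_{\text{systems on }Y}\Big(\text{prize of the usable items of band } b\text{ claimed}\;-\;\beta\cdot\text{total weighted length}\Big).$$

The maximization separates over scenarios. When $|Y|$ is constant, it can therefore be done by enumeration. The function $P_b$ is clearly monotone.

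To obtain shares, take an optimal system and assign each usable item of band $b$ that it claims to one spur claiming it. Let $\lambda\pi(y)$ be the prize assigned to the spurs based at $y$, minus $\beta$ times their weighted length. Optimality gives $\pi(y)\ge0$. Restricting the system to the bases in $Y'$ gives $\pi(Y')\le P_b(Y')$.

Our routine now runs the algorithm of Theorem 5 with these gain functions. The next two lemmas treat its two outcomes.

### 5.3. Moves shared by several scenarios

**Lemma 10** *A profitable marked tree $T$ with marks of constant size yields a $\lambda$-move in polynomial time.*

**Proof:** Take an optimal system for each mark, omitting spurs that claim no usable item of its band. If a spur of band $b$ claims an item of that band, the representative is within $2\rho_b$ of the base. Marks of band $b$ are more than $s_b\ge4\rho_b$ apart, so no item is counted for two marks. The total prize counted, minus $\beta$ times the total weighted length, is therefore $\lambda\,\mathrm{val}(T)$.

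Buy $T$ in the first stage. For each spur $(k,X,y)$, install $X\cup\{y\}$ in scenario $k$. Let $X_k$ be the union of the terminal sets of the spurs of scenario $k$. We complete the move in one of three ways. Its *surplus* is the decrease in $\Phi$ minus $\lambda$ times the price, and we must show that the surplus is at least 1.

*Case 1: $r\in T$.* Add $T$ to $Z_0$. The vertices of $T$ now belong to $R_k$ for every $k\ge1$. In every scenario $k\ge0$, the free edges and the sets $D'$ of its spurs join $X_k$ and all new vertices to the root set. So $\varphi_k$ falls by at least $\mathrm{drop}_k(X_k\cup\{r\})$ minus the cost of these sets $D'$. By (7), (9) and Lemma 8, the surplus is at least $\lambda\,\mathrm{val}(T)-\lambda c(T)\ge1$.

In the other two cases $r\notin T$. There is then a band $b$ such that all marks belong to bands at most $b$ and $\mathrm{val}(T)\ge(1+\varepsilon)c(T)+s_b$.

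*Case 2: the scenarios $k\ge1$ with spurs weigh at most $M$ in total.* For each $k\ge0$ that has a spur, add $T$ to $Z_k$. Also buy for $E^k$, and add to $Z_k$, an edge of cost at most $\rho_b$ from $T$ to $X_k$.

The argument of Case 1 applies with $\mathrm{drop}_k(X_k)$ in place of $\mathrm{drop}_k(X_k\cup\{r\})$. By (7), each of these scenarios loses at most $w_k(h_b+\lambda\rho_b)$ compared with the bound there. The surplus is at least $\lambda s_b-2\lambda(M+1)\rho_b\ge1$.

*Case 3: they weigh more than $M$.* Cut an Euler tour of $T$ into $2/\varepsilon$ arcs of length $\varepsilon c(T)$. One arc contains bases of spurs from scenarios $k\ge1$ of total weight more than $\varepsilon M/2=4/\varepsilon$. Each of these scenarios has a representative that is not bad and lies within $2\rho_b$ of the arc.

These representatives are pairwise within distance $\varepsilon c(T)+4\rho_b$. Since they are not bad, each of them is within that distance of $R''$. Hence $d(T,R)\le\varepsilon c(T)+6\rho_b$.

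Buy a shortest edge from $T$ to $R$ in the first stage, and add both it and $T$ to $Z_0$. The scenarios $k\ge1$ gain as in Case 1, and scenario 0 loses at most $h_b$ as in Case 2. The surplus is at least

$$\lambda\,\mathrm{val}(T)-\lambda c(T)-\lambda\big(\varepsilon c(T)+6\rho_b\big)-h_b\ \ge\ \lambda(s_b-7\rho_b)\ \ge\ 1 .$$

In all three cases, every new vertex of $N_k$ is joined by free edges to $S_k\cup R_k$. Also, $T$ is added to $Z_k$ only for scenarios of total weight at most $M+1$. So properties (b) and (c) hold. □

**Lemma 11** *If (8) holds and the algorithm of Theorem 5 stops, then (3) holds.*

**Proof:** Since $\Phi\le U$, we may assume that the first two terms on the right of (3) sum to at most $U$. In particular, all edges of $T^\circ$ have been subdivided into edges of cost at most 1. Theorem 5 then gives sets $Y_b$ with

$$\lambda\sum_bP_b(Y_b)\le\lambda\,c(T^\circ)+O(\varepsilon)U. \tag{10}$$

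Here and below, additive terms of order $n^3$ or less are absorbed in $\varepsilon U=\varepsilon n^4$.

*Decomposing the recourse.* For each $k\ge0$, take a forest attaining $\mathrm{st}(S_k\mid T^\circ)$ in which every tree contains exactly one vertex $y$ of $T^\circ$. Apply the Borchers–Du theorem to the terminals of each tree together with $y$, and keep a minimal connected family.

Each set $X$ containing $y$ gives a spur $(k,X\cap S_k,y)$. A tree consisting of a single terminal gives a spur of length zero. Call the other sets *inner*; there are at most $n$ of them per scenario. The lengths of the spurs and the values $\mathrm{st}(X)$ of the inner sets sum to at most $(1+\varepsilon)\,\mathrm{st}(S_k\mid T^\circ)$.

Let $X_k$ be the union of the terminal sets of the spurs of scenario $k$. At each level, the inner sets connect every live cluster to a class meeting $X_k$. The number of live clusters missing $X_k$ is thus at most the sum, over the inner sets, of one less than the number of classes met.

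Integrate over the levels and apply (8) and (9). With $\Pi=\sum_k\Pi_k(X_k,\infty)$, we obtain

$$\Phi\le\Pi+\beta\sum_k\sum_{X\text{ inner}}w_k\,\mathrm{st}(X)+O(\varepsilon)U. \tag{11}$$

Let $W$ be the total weighted length of the spurs. In view of (10) and (11), it suffices to prove that

$$\lambda\sum_bP_b(Y_b)\ge\Pi-\beta W-\Psi-O(\varepsilon)U. \tag{12}$$

We do so by turning the spurs into systems on the sets $Y_b$.

*Assigning items.* From the items counted in $\Pi$, discard those that are unusable or unclaimed. By Lemma 9 and the bounds in Section 5.2, this loses at most $\Psi+O(\varepsilon)U$. Assign each remaining item to one spur that claims it.

Make a copy of each spur for every band in which it has assigned items. A copy in band $b$ has assigned prize at least $w_k\varepsilon\ell_b/2$. Hence

$$w_k\delta_b\le2\varepsilon\cdot(\text{prize of the copy}). \tag{13}$$

*Paying for the copies.* Consider a spur of length $x$. Delete its copies in bands with $h_b\le\varepsilon x/q$. The spur meets at most $q$ clusters at each level, so these copies have total prize at most $\varepsilon w_kx$.

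The lowest remaining copy has $x<qh_b/\varepsilon$, and its weighted length is counted in $W$. Every higher copy has $\ell_b>g\varepsilon x/q\ge x/\varepsilon^2$, so its length is at most $\delta_b$.

Now move the base of every copy in band $b$ to the nearest vertex of $Y_b$. This adds at most $\delta_b$ to its length, which is then at most $\rho_b$. By (13), the total weighted length of all copies is at most $W+4\varepsilon U$.

*Bounding the multiplicities.* While some $n_0$ copies have the same band $b$, scenario $k$ and base, delete them. Let $X$ be the union of their terminal sets, and let $p$ be their total prize. Because they share a base, $\mathrm{st}(X)$ is at most the sum of their lengths. By (9), (7) and (8),

$$p\le w_k\,\mathrm{drop}_k(X)+w_kh_b<\beta w_k\,\mathrm{st}(X)+1+w_kh_b .$$

Also $p\ge n_0w_k\varepsilon\ell_b/2\ge w_kh_b/\varepsilon$. So the deletion lowers the assigned prize minus $\beta$ times the weighted length by at most $\varepsilon p+1$. There are $O(n^3)$ copies, so all these deletions together lose $O(\varepsilon)U$.

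The remaining copies in band $b$ form a system on $Y_b$. This proves (12). □

The search in Section 5.1, followed by Theorem 5 and Lemmas 10 and 11, proves Theorem 4. This completes the proof of Theorem 1.

## 6. Future work

Our algorithm never undoes a purchase, and it connects every sampled terminal in the first stage whether or not other scenarios rely on it. Combining Theorem 5 with the rounding methods of [3, 13] might reduce both losses, and it is natural to ask whether ratio 2 can be reached. We also leave open whether 7/3 can be achieved deterministically, or with a running time of modest degree.
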